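# Necessary and sufficient conditions for constraining linear iterative methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear iterative methods for image reconstruction are often combined with a projection onto a convex set of admissible images. The usual convergence theory requires the iteration matrix to be a contraction. We determine what is really needed. For complex (two-channel) images in finite dimension, and a projection with relaxation parameter $\alpha\in(0,2)$, the method finds an admissible solution for every closed convex constraint containing one if and only if the fixed space reduces the iteration matrix and the remaining part has Sz.-Nagy–Foias radius $w_{2/\alpha}<1$. For the plain projection this is the numerical radius. The condition is also sufficient for real images. For real images we characterize the methods that tolerate all Koltracht–Lancaster constraining functions, and those that tolerate all convex constraints for some relaxation parameter. For the plain real projection the numerical radius condition is necessary up to one eigenvalue, but neither it nor a test on affine constraints is exact. Finally, for Hilbert space operators $T\ne I$ satisfying our condition for weak convergence with the plain projection, we show that convergence holds in norm for all constraints exactly when the symmetric part of $I-T$ is Fredholm.

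**Keywords:** algebraic reconstruction techniques; constraining strategies; numerical radius; operator radii; projected Landweber method

**AMS Subject Classifications:** 65F10; 47A12; 47H09; 65J20

## 1. Introduction

A discretized reconstruction problem leads to a large system $Ax=b$ with an $m\times n$ matrix $A$. Noise usually makes it inconsistent, so one looks for $x$ such that

$$\|Ax-b\|=\min_z\|Az-b\|. \tag{1}$$

We denote the solution set of (1) by $\mathrm{LSS}(A;b)$, and null spaces and ranges by $\mathcal N(\cdot)$ and $\mathcal R(\cdot)$. The methods of Kaczmarz, Cimmino and Landweber have the following form.

**ALGORITHM 1** (GenART)
*Initialization:* $x^0$ arbitrary.
*Iterative step:* $x^{k+1}=Tx^k+Rb$.

Nicola, Petra, Popa and Schnörr [22] studied this algorithm assuming that $R$ maps into $\mathcal R(A^{\mathrm T})$, that

$$I-T=RA,\qquad T=I\oplus\widetilde T\ \text{ on }\ \mathcal N(A)\oplus\mathcal R(A^{\mathrm T}), \tag{2}$$

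and that

$$\|\widetilde T\|<1. \tag{3}$$

They combined it with the constraining functions of Koltracht and Lancaster [18]. These *KL functions* are the maps $C$ with closed image such that

$$C^2=C,\qquad \|Cx-Cy\|\le\|x-y\|,\ \text{ with equality only if } Cx-Cy=x-y. \tag{4}$$

They proved that the iterates $x^{k+1}=C(Tx^k+Rb)$ converge when $\operatorname{Im}C$ contains a fixed point of Algorithm 1.

They also raised the question of whether their assumptions are necessary [22, Remark 3]. For the mere convergence of Algorithm 1, (3) can be replaced by the spectral radius condition $r(\widetilde T)<1$. We ask the question for the constrained algorithm: *which linear methods remain convergent under every constraint?*

Let $K$ be a non-empty closed convex set, $P_K$ the metric projection onto it, and $0<\alpha<2$. We write $c$ for $Rb$.

**ALGORITHM 2** (Relaxed constrained GenART)
*Initialization:* $x^0$ arbitrary.
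*Iterative step:*

$$x^{k+1}=F(x^k):=C_\alpha(Tx^k+c),\qquad C_\alpha=(1-\alpha)I+\alpha P_K. \tag{5}$$

The points we want to find form the set

$$\mathcal V=\{x\in K:\ x=Tx+c\}. \tag{6}$$

If $I-T=RA$, $\mathcal N(I-T)=\mathcal N(A)$ and the system is consistent, then $\mathcal V$ is the set of its solutions in $K$.

We call $T$ **$\alpha$-stable** if, for all $K$ and $c$ such that $F$ has a fixed point, every orbit of $F$ converges to a fixed point. We call $T$ **$\alpha$-reliable** if, for all $K$ and $c$ with $\mathcal V\neq\emptyset$, every orbit converges to a point of $\mathcal V$. In infinite dimension these definitions refer to weak convergence.

In finite dimension we find that the orthogonal splitting $T=I\oplus\widetilde T$ is necessary for reliability, and that (3) is replaced as follows.

| Constraining functions | Condition | Status |
|---|---|---|
| all $C_\alpha$, with $\alpha$ fixed | $w_{2/\alpha}(\widetilde T)<1$ | exact in $\mathbb C^n$, sufficient in $\mathbb R^n$ |
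| all projections $P_K$ | numerical radius of $\widetilde T$ below 1 | exact in $\mathbb C^n$, sufficient in $\mathbb R^n$ |
| all $C_\alpha$, for a suitable $\alpha$ | $r(\widetilde T)<1$ | exact in $\mathbb R^n$ |
| all KL functions | $\lVert\widetilde T\rVert\le1$ and $r(\widetilde T)<1$ | exact in $\mathbb R^n$ |

Here $w_\rho$ are the operator radii of Sz.-Nagy and Foias [24] and Holbrook [15], defined in (11). The third line gives a constraining procedure for every linear method that converges to the solution nearest to its starting point, whatever the norm of its iteration matrix.

Earlier convergence results for constrained linear methods typically assume that the linear step is nonexpansive or averaged [4,6,7,18,22]. For unconstrained linear iterations, necessary and sufficient conditions are given in [5], and numerical ranges are used in [10]. When $w_\rho(T)<1$, our convergence proof is an instance of the circle criterion of control theory [14]. That approach has been applied to optimization methods in [20], and to their projected versions in [21]. The difference between real and complex perturbations is also familiar there [14].

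The new points are these:

- convergence in the critical case $w_\rho(T)=1$, which includes every underdetermined problem covered by our condition, and some methods with $\|T\|>1$ for every step size;
- necessity, with a hyperplane as the worst complex constraint;
- the results for real images;
- the characterization of norm convergence.

Section 2 contains the general theory, and Section 3 treats real images. Section 4 concerns norm convergence, and Section 5 gives two applications.

## 2. The general constraining procedure

Let $T$ be a bounded operator on a real or complex Hilbert space $H$. In the real case, all forms and operators below are taken on the complexification. For a real matrix $T$, working in $\mathbb C^n$ means that $T$ acts separately on two real channels, which $K$ may couple.

Put $\rho=2/\alpha>1$ and define

$$q(u,v)=\rho\big\|v-(1-\rho^{-1})Tu\big\|^2-\rho^{-1}\|Tu\|^2=\|v\|^2-\|Tu\|^2+(\rho-1)\|Tu-v\|^2. \tag{7}$$

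Equivalently,

$$q(u,v)=\rho\|g\|^2-2\operatorname{Re}\langle Tu,g\rangle,\qquad g=Tu-v. \tag{8}$$

The map $C_\alpha$ is *$\rho^{-1}$-averaged*, that is, it equals $(1-\rho^{-1})I+\rho^{-1}N$ with $N$ nonexpansive. Here $N=2P_K-I$. The first expression in (7) therefore gives

$$q(x-z,\,Fx-Fz)\le0\qquad\text{for all }x,z. \tag{9}$$

We have $q(u,\lambda u)=\langle Q(\lambda)u,u\rangle$, where

$$Q(\lambda)=\rho|\lambda|^2I-(\rho-1)(\bar\lambda T+\lambda T^*)+(\rho-2)T^*T. \tag{10}$$

For $u\ne0$ let $D(u)=\{\lambda\in\mathbb C:\ q(u,\lambda u)\le0\}$. This set is empty or is a closed disc with centre $(1-\rho^{-1})\langle Tu,u\rangle/\|u\|^2$. Define

$$w_\rho(T)=\sup\{|\lambda|:\ \lambda\in D(u),\ u\ne0\},\qquad \sup\emptyset=0. \tag{11}$$

By the criterion in [24, Chapter I, Section 11], this is the usual operator radius, but we use only (11). The formula gives the norm for $\rho=1$. For $\rho=2$ it gives the numerical radius, the supremum of $|\lambda|$ over the numerical range $W(T)=\{\langle Tu,u\rangle:\|u\|=1\}$.

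The basic assumption is

$$Q(\lambda)\succeq0\qquad\text{for all }|\lambda|\ge1. \tag{12}$$

It provides a seminorm that replaces the Euclidean norm in the convergence proof. The construction is that of a storage function [25]. For $\rho=2$ it is closely related to Ando's theorem [1].

**PROPOSITION 2.1** *If (12) holds, there is a bounded Hermitian quadratic form $\Phi$ such that, for all $u,v$,*

$$\rho^{-1}\|Tu\|^2\le\Phi(u)\le\rho\|u\|^2, \tag{13}$$

$$d(u,v):=q(u,v)+\Phi(u)-\Phi(v)\ge0. \tag{14}$$

*Proof* First, $r(T)\le1$. Otherwise there are $|\lambda|>1$ and unit vectors $u_j$ with $Tu_j-\lambda u_j\to0$. Then

$$q(u_j,t\lambda u_j)\to|\lambda|^2(t-1)(\rho t-\rho+2),$$

which is negative for $t$ slightly below 1. This contradicts (12).

By Parseval's identity and (12), every square-summable sequence satisfies $\sum_{k\in\mathbb Z}q(u_k,u_{k+1})\ge0$. Take a finitely supported sequence $(u_k)_{k\le0}$ and continue it by $u_{k+1}=(1-\rho^{-1})Tu_k$ for $k\ge0$. The continuation decays geometrically, and its terms satisfy $q(u_k,u_{k+1})=-\rho^{-1}\|Tu_k\|^2$. Hence

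$$J:=\sum_{k<0}q(u_k,u_{k+1})\ge\rho^{-1}\|Tu_0\|^2.$$

Let $\Phi(u)$ be the infimum of $J$ over the sequences with $u_0=u$. As the quotient of a non-negative Hermitian form, $\Phi$ is a Hermitian form. The sequence with the single non-zero term $u_0=u$ gives $\Phi(u)\le q(0,u)=\rho\|u\|^2$. Appending $v$ to a sequence that ends in $u$ gives (14). ■

We allow summable errors in the right-hand side, which the extending procedure will need.

**THEOREM 2.2** *Suppose that (12) holds and that $Q(\zeta)$ is invertible whenever $|\zeta|=1$, $\zeta\ne1$. Let $C$ be any $\rho^{-1}$-averaged map such that $F=C(T\cdot+c)$ has a fixed point. If $\sum_k\|c^k-c\|<\infty$, then every sequence*

$$x^{k+1}=C(Tx^k+c^k) \tag{15}$$

*converges weakly to a fixed point of $F$, and $x^{k+1}-x^k\to0$ in norm.*

*Proof* Let $z$ be a fixed point. Put $e_k=x^k-z$, $e_k'=Fx^k-z$ and $\varepsilon_k=\|c^k-c\|$, so that $\|e_{k+1}-e_k'\|\le\varepsilon_k$.

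*Step 1: a Lyapunov inequality.* By (9) and (14),

$$\Phi(e_k')+d(e_k,e_k')\le\Phi(e_k).$$

By (13),

$$\Phi(e_{k+1})^{1/2}\le\Phi(e_k')^{1/2}+\sqrt\rho\,\varepsilon_k\le\Phi(e_k)^{1/2}+\sqrt\rho\,\varepsilon_k .$$

Thus $\Phi(e_k)$ and $\Phi(e_k')$ converge to the same limit, and $d(e_k,e'_k)\to0$. The sequence $(e_k)$ is bounded, because $\|e_k'\|^2\le\|Te_k\|^2\le\rho\,\Phi(e_k)$. It follows that $d(e_k,e_{k+1})\to0$.

*Step 2: the increments tend to zero.* We adapt the argument of Katznelson and Tzafriri [17]. The bounded non-negative form $d$ can be written as

$$d(u,v)=\|Eu+Gv\|^2 \tag{16}$$

with bounded operators $E,G:H\to H\oplus H$. For $|\zeta|=1$ we have $d(u,\zeta u)=q(u,\zeta u)$, so $(E+\zeta G)^*(E+\zeta G)=Q(\zeta)$.

Put $e_k=0$ for $k<0$. An absolutely convergent series $\Psi(\zeta)=\sum_j\Psi_j\zeta^j$ acts on bounded sequences by $(\Psi e)_k=\sum_j\Psi_je_{k+j}$, and this action respects products. By Step 1, the bounded sequence $f=(E+\zeta G)e$ tends to zero as $k\to+\infty$.

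Let $\chi$ be a smooth function on the circle that vanishes near 1. Then $\Psi=\chi\,Q^{-1}(E+\zeta G)^*$ is smooth, so its Fourier series converges absolutely. Therefore $(\chi e)_k=(\Psi f)_k\to0$.

Take a smooth $\varphi$ supported in $(-1,1)$ and equal to 1 near 0. For $\zeta=e^{it}$, $|t|\le\pi$, put

$$h_\delta(\zeta)=(\zeta-1)\varphi(t/\delta),\qquad \chi=\zeta-1-h_\delta .$$

Both $h_\delta$ and its derivative tend to zero in $L^2$ as $\delta\to0$. By the Cauchy–Schwarz inequality, $\sum_j|\hat h_\delta(j)|\to0$. Since

$$\limsup_k\|e_{k+1}-e_k\|\le\sup_k\|e_k\|\sum_j|\hat h_\delta(j)|,$$

the increments tend to zero. Hence also $Fx^k-x^k\to0$.

*Step 3: weak cluster points are fixed.* Let $y$ be a weak cluster point. By (9) and Step 2,

$$\limsup_k q(x^k-y,\,x^k-Fy)\le0.$$

The function $x\mapsto q(x-y,x-Fy)$ is continuous and convex, because its quadratic part is $Q(1)\succeq0$. It is therefore weakly lower semicontinuous. This gives $\rho\|y-Fy\|^2=q(0,y-Fy)\le0$.

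*Step 4: the cluster point is unique.* We follow Opial [23]. Let $y,y'$ be weak cluster points. By Steps 1 and 3, $\Phi(x^k-y)-\Phi(x^k-y')$ converges. This expression is a continuous affine function of $x^k$, so its values at $y$ and $y'$ agree. Hence $\Phi(y-y')=0$. By (13), $Ty=Ty'$, and so $y=Fy=Fy'=y'$. ■

*Remark 1* For $\alpha=1$, the hypothesis of Theorem 2.2 says that

$$\overline{W(T)}\subset\{|\lambda|<1\}\cup\{1\}. \tag{17}$$

The map $C$ may then be the resolvent of any maximal monotone operator. Thus forward–backward splitting with a linear forward operator $M$ converges weakly, when a solution exists, as soon as $T=I-\gamma M$ satisfies (17). The customary cocoercivity of $M$ [4] is not needed; see Example 5.2.

Necessity rests on the following lemma.

**LEMMA 2.3** *Let $u\neq0$. Suppose that $H$ is complex and $\lambda$ has maximal modulus in $D(u)$, or that $H$, $u$ and $\lambda$ are real and $q(u,\lambda u)=0$. Put $g=Tu-\lambda u$, $K=g^\perp$ and $c=0$. Then the orbit of (5) from $u$ is $x^k=\lambda^ku$.*

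*Proof* A point of maximal modulus in a disc lies on its boundary. It is also a positive multiple of the centre, unless the centre is zero. So in both cases $q(u,\lambda u)=0$ and $\bar\lambda\langle Tu,u\rangle$ is real. Then $\langle Tu,g\rangle$ is real, and (8) gives $\alpha\langle Tu,g\rangle=\|g\|^2$. If $g\ne0$, it follows that

$$C_\alpha Tu=Tu-\alpha\frac{\langle Tu,g\rangle}{\|g\|^2}\,g=\lambda u.$$

If $g=0$, then $C_\alpha=I$ and the same identity holds. The map $C_\alpha T$ is linear, which proves the claim. ■

We can now state the main result. Its compactness hypothesis is automatic in finite dimension.

**THEOREM 2.4** *Let $H$ be complex, let $I-T$ be compact, and put $\mathcal N=\mathcal N(I-T)$.*

*(i) $T$ is $\alpha$-stable if and only if*

$$q(u,\lambda u)>0\qquad\text{for all }u\ne0,\ |\lambda|\ge1,\ \lambda\ne1. \tag{18}$$

*(ii) $T$ is $\alpha$-reliable if and only if $T=I\oplus\widetilde T$ on $\mathcal N\oplus\mathcal N^\perp$ and*

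$$q(u,\lambda u)>0\qquad\text{for all }u\in\mathcal N^\perp\setminus\{0\},\ |\lambda|\ge1. \tag{19}$$

*In finite dimension, (19) means $w_{2/\alpha}(\widetilde T)<1$. If either property fails, it fails with $c=0$ and with $K$ a complex hyperplane or the whole space. The 'if' statements also hold for real $H$.*

*Proof* (i) Assume (18). Then (12) holds, at $\lambda=1$ by continuity. For $|\zeta|=1$, $\zeta\ne1$, the operator $Q(\zeta)$ is injective. It differs from $(\rho-1)|\zeta-1|^2I$ by a compact operator, so it is invertible. Theorem 2.2 applies.

If (18) fails, some $D(u)$ contains a point other than 1 of modulus at least 1. A point $\lambda$ of maximal modulus in $D(u)$ can then be chosen with $|\lambda|\ge1$ and $\lambda\ne1$. Lemma 2.3 gives the non-convergent orbit $\lambda^ku$, although $0\in\mathcal V$.

(ii) Assume the splitting and (19). For $u=u'+u''\in\mathcal N\oplus\mathcal N^\perp$,

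$$q(u,\lambda u)=\big(|\lambda|^2-1+(\rho-1)|\lambda-1|^2\big)\|u'\|^2+q(u'',\lambda u'').$$

Hence (18) holds, and $q(u,u)\le0$ implies $u\in\mathcal N$. Any $x^*\in\mathcal V$ is a fixed point, so by (i) every orbit converges to a fixed point $z$. By (9), $q(z-x^*,z-x^*)\le0$. Thus $z-x^*\in\mathcal N$ and $Tz+c=z$. Now $z=C_\alpha z$, so $z\in K$.

Conversely, let $T$ be $\alpha$-reliable. The orbit constructed in (i) shows that (18) holds, and so $Q(1)\succeq0$. For $z\in\mathcal N$ we have $q(z,z)=0$, whence

$$0=Q(1)z=z-T^*z.$$

This gives the splitting. Suppose that $q(u,u)=0$ for some non-zero $u\in\mathcal N^\perp$. By (18), 1 has maximal modulus in $D(u)$. Lemma 2.3 then makes $u$ a fixed point outside $\mathcal V$, a contradiction. This proves (19).

In finite dimension the union of the discs $D(u)$, $u\in\mathcal N^\perp\setminus\{0\}$, is compact. So (19) is equivalent to $w_\rho(\widetilde T)<1$. ■

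The same radius gives the worst convergence factor. For $K=H$, the next estimate is the classical power inequality [24].

**THEOREM 2.5** *For every $T$, any two orbits of (5) satisfy*

$$\|x^k-y^k\|\le\rho\,w_\rho(T)^k\,\|x^0-y^0\|. \tag{20}$$

*If $H=\mathbb C^n$, there are a subspace $K$ and two distinct orbits with $\|x^k-y^k\|=w_\rho(T)^k\|x^0-y^0\|$.*

*Proof* For $w>w_\rho(T)$, the operator $T/w$ satisfies (12). Let $q$ and $\Phi$ refer to $T/w$, and put $e_k=w^{-k}(x^k-y^k)$. By homogeneity, $q(e_k,e_{k+1})\le0$. Hence

$$\|e_{k+1}\|^2\le\|Te_k/w\|^2\le\rho\,\Phi(e_k)\le\rho\,\Phi(e_0)\le\rho^2\|e_0\|^2.$$

Now let $w\downarrow w_\rho(T)$. In $\mathbb C^n$ the supremum (11) is attained, and Lemma 2.3 gives the last statement with $y^0=0$. ■

The extending procedure of [22] for inconsistent data carries over. Let $U$ be any $m\times m$ matrix with $U^k\to P_{\mathcal N(A^{\mathrm T})}$.

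**ALGORITHM 3** (Relaxed constrained extended GenART)
*Initialization:* $x^0\in\mathbb R^n$, $y^0=b$.
*Iterative step:*

$$y^{k+1}=Uy^k,\qquad x^{k+1}=C_\alpha\big(Tx^k+R(b-y^{k+1})\big).$$

**COROLLARY 2.6** *Suppose that (2) holds, that $w_{2/\alpha}(\widetilde T)<1$, and that $K\cap\mathrm{LSS}(A;b)\ne\emptyset$. Then Algorithm 3 converges to a point of this intersection.*

*Proof* Convergent matrix powers converge geometrically. So $R(b-y^{k+1})$ tends geometrically to $c=RP_{\mathcal R(A)}b$. Since 1 is not an eigenvalue of $\widetilde T$, this $c$ gives $\mathcal V=K\cap\mathrm{LSS}(A;b)$. The proof of Theorem 2.4 shows that Theorem 2.2 applies and that the fixed points of $F$ are exactly $\mathcal V$. ■

## 3. Real images

In this section $H=\mathbb R^n$. The first result shows that, for the full class (4), assumption (3) is necessary apart from a boundary case.

**THEOREM 3.1** *The following are equivalent.*

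*(i) For every KL function $C$ and every $c$ such that $\mathcal V_C=\{x\in\operatorname{Im}C:\ x=Tx+c\}$ is non-empty, all orbits of $C(T\cdot+c)$ converge to points of $\mathcal V_C$.*

*(ii) $\|T\|\le1$, and $T$ has no eigenvalue of modulus 1 other than 1.*

*Proof* Assume (i). Taking $C=I$ and $c=0$ gives the condition on eigenvalues. Suppose that $\|u\|=1<\|Tu\|$. Put $y=Tu$ and

$$\psi(x)=1-\frac{\|x-y\|}{\|y\|},\qquad h(x)=\max\{\langle x,u\rangle,\psi(x)\},\qquad Cx=P_{[0,1]}(h(x))\,u.$$

For $0\le t\le1$ we have $\psi(tu)\le t/\|y\|\le t$. So $C$ is a nonexpansive retraction onto the segment $[0,u]$.

Suppose that $\|Cx-Cx'\|=\|x-x'\|>0$, with $h(x)>h(x')$. Then $h(x)-h(x')\ge\|x-x'\|$. The Lipschitz constant of $\psi$ is less than 1, so $h(x)=\langle x,u\rangle$. Hence $\langle x-x',u\rangle\ge\|x-x'\|$, which gives

$$x-x'=\|x-x'\|\,u=Cx-Cx'.$$

Thus $C$ is a KL function. With $c=0$ we have $0\in\mathcal V_C$, while $C(Tu)=u\notin\mathcal V_C$. This contradicts (i).

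Assume (ii). Then $T^j$ tends to the orthogonal projector $P$ onto $\mathcal N(I-T)$. For $x^*\in\mathcal V_C$, the distances $\|x^k-x^*\|$ are non-increasing. Let $z=x^*+e$ be a cluster point. The orbit of $z$ stays at constant distance from $x^*$, so by (4) it equals $x^*+T^je$. Hence $\|Pe\|=\|e\|$ and $Te=e$. Since $\operatorname{Im}C$ is closed, $z\in\mathcal V_C$. Repeating the argument with $x^*=z$ gives $x^k\to z$. ■

If the projection may be under-relaxed, the norm of $T$ is no obstacle.

**THEOREM 3.2** *A real matrix $T$ is $\alpha$-reliable for some $\alpha\in(0,2)$ if and only if $T^k$ tends to the orthogonal projector onto $\mathcal N(I-T)$. In that case $T=I\oplus\widetilde T$, and $T$ is $\alpha$-reliable whenever*

$$0<\alpha<\frac1{1+M},\qquad M=\max_{|z|\le1}\|(I-z\widetilde T)^{-1}\|. \tag{21}$$

*Proof* If $T^k$ has the stated limit, then $T$ splits and $r(\widetilde T)<1$, so $M<\infty$. Take a non-zero complex $u\perp\mathcal N(I-T)$ and $|\lambda|\ge1$. Then $\delta=\|Tu-\lambda u\|\ge|\lambda|\|u\|/M$. Using $\|Tu\|\le|\lambda|\|u\|+\delta$ in (7), we get

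$$q(u,\lambda u)\ge(\rho-2)\delta^2-2|\lambda|\|u\|\delta\ge(\rho-2-2M)\delta^2.$$

This is positive under (21), and Theorem 2.4(ii) applies.

Conversely, let $T$ be $\alpha$-reliable. Taking $K=\mathbb R^n$ shows that $T^k$ tends to the projector onto $\mathcal N(I-T)$ along $\mathcal R(I-T)$. If this projector is not orthogonal, there are $z=Tz$ and $v$ with $\langle z,Tv-v\rangle>0$. For $u=z+\varepsilon v$ and small $\varepsilon>0$, (8) gives

$$q(u,u)=-2\varepsilon\langle z,Tv-v\rangle+O(\varepsilon^2)<0.$$

So $q(u,\lambda u)=0$ for some real $\lambda>1$. Lemma 2.3 gives a divergent orbit, a contradiction. ■

For the rest of this section let $\alpha=1$. Condition (12) then says that, for $|\zeta|=1$, the Hermitian matrix

$$H_\zeta=\tfrac12(\bar\zeta T+\zeta T^{\mathrm T})$$

has no eigenvalue greater than 1. For real images there can be at most one exception for each $\zeta$. We write $T_\Pi=P_\Pi T|_\Pi$ for the compression of $T$ to a subspace $\Pi$.

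**PROPOSITION 3.3** *Let $T$ be 1-stable or 1-reliable on $\mathbb R^n$. Then each $H_\zeta$ has at most one eigenvalue greater than 1, counted with multiplicity, and $H_{\pm1}$ have none.*

*Proof* Taking $K=\Pi$ shows that $r(T_\Pi)\le1$ for every subspace $\Pi$. Lines give the claim for $\zeta=\pm1$.

Suppose that $\operatorname{Re}v^*(\bar\zeta T-I)v>0$ for all non-zero $v$ in a two-dimensional complex subspace. The homogeneous quadratic polynomial $v^{\mathrm T}(\bar\zeta T-I)v$ has a zero $v\ne0$ in this subspace. This $v$ is not a multiple of a real vector, since both expressions would then vanish. So $\operatorname{Re}v$ and $\operatorname{Im}v$ span a real plane $\Pi$.

Let $J$ be the real operator on $\Pi$ with $Jv=\zeta v$. Its determinant is 1. For $y=\operatorname{Re}(\mu v)$ with $\mu\neq0$,

$$\langle Ty-Jy,Jy\rangle=\tfrac12|\mu|^2\operatorname{Re}v^*(\bar\zeta T-I)v+\tfrac12\operatorname{Re}\big(\mu^2\zeta^2v^{\mathrm T}(\bar\zeta T-I)v\big)>0.$$

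Thus both eigenvalues of $T_\Pi J^{-1}$ have real part greater than 1. It follows that $\det T_\Pi>1$, a contradiction. ■

The next two examples show that the real case is different. The numerical radius condition is not necessary, and convergence for all affine constraints is not sufficient.

*Example 3.4* Let

$$T=\frac{\sqrt3}{4}\begin{pmatrix}1&3\\-1&1\end{pmatrix}.$$

The boundary of $W(T)$ is the ellipse $\frac{\sqrt3}4(1+\cos t+2i\sin t)$. It lies in the closed unit disc and meets the circle only at $\zeta=(1+i\sqrt2)/\sqrt3$ and $\bar\zeta$. So Proposition 2.1 applies, and $\Phi^{1/2}$ is a norm.

We claim that every real sequence with $q(e_k,e_{k+1})\le0$ tends to zero. If not, a limit of its shifts is a bounded two-sided sequence on which $\Phi$ is constant and positive. On this sequence $q=d=0$, so $Ee_k+Ge_{k+1}=0$ by (16).

The square pencil $(E+G)^*(E+\lambda G)$ is regular, since it equals $Q(1)$ at $\lambda=1$. Bounded solutions are therefore sums of terms $\lambda^kv_\lambda$ with $|\lambda|=1$. Each term satisfies $(E+\lambda G)v_\lambda=0$, and so $Q(\lambda)v_\lambda=0$. Hence $e_k=\operatorname{Re}(\zeta^kv)$, where $\langle Tv,v\rangle=\zeta\|v\|^2\ne0$. In particular, $v$ is not a multiple of a real vector.

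Let $J$ be the real matrix with $Jv=\zeta v$. The quadratic form $\langle Ty-Jy,Jy\rangle$ vanishes at $e_0,e_1,e_2$. These vectors are pairwise independent, because $\zeta$ and $\zeta^2$ are not real. So the form vanishes identically and $TJ^{-1}-I$ is skew. This gives $\det T\ge1$, whereas $\det T=3/4$. The claim follows.

The sequences in the claim with $\Phi(e_0)\le1$ form a compact set in the product topology. By Dini's theorem there is an $N$ such that all sequences in the claim satisfy $\Phi(e_N)\le\Phi(e_0)/4$. For $1<s<2^{1/N}$, the $N$th iterate of $P_K(sT\cdot+c)$ is then a contraction in the norm $\Phi^{1/2}$, for all $K$ and $c$. Thus $sT$ is 1-reliable on $\mathbb R^2$, although its numerical radius is $s>1$.

*Example 3.5* Regard $\mathbb C^2$ as a four-dimensional real space with inner product

$$\langle z,z'\rangle=\sum_{l=1}^2\operatorname{Re}\big(z_l\bar z'_l-g\,z_lz_l'\big),\qquad g=\tfrac7{25}.$$

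Let $\xi=e^{2\pi i/5}$ and $T(z_1,z_2)=(\xi z_1,\xi^2z_2)$. We show that, for $s<1$ close to 1, the method $sT$ converges under every affine constraint but cycles on a simplex containing the solution. This is a failure of Kalman's conjecture in the present setting; compare [13].

*Affine constraints.* The two orthogonal blocks $T_1,T_2$ of $T$ have determinant 1. The symmetric part of $T_l$ has the eigenvalues

$$\cos\tfrac{2\pi l}5\pm\tfrac7{24}\sin\tfrac{2\pi l}5.$$

Call them $a_1,a_2\in(0,1)$ for $l=1$, and $b_1,b_2\in(-1,0)$ for $l=2$. In orthonormal eigenbases, the skew parts have off-diagonal entries $\pm\kappa_l$, with $\kappa_1^2=1-a_1a_2$ and $\kappa_2^2=1-b_1b_2$.

The symmetric part of $I-T_1\otimes T_2$ splits into two $2\times2$ matrices with positive diagonals. Their determinants are

$$(1-a_1b_1)(1-a_2b_2)-\kappa_1^2\kappa_2^2=(a_1-b_2)(a_2-b_1)>0$$

and $(a_1-b_1)(a_2-b_2)>0$. Since $\wedge^2T=1\oplus1\oplus(T_1\otimes T_2)$, every plane $\Pi$ with orthonormal basis $u,v$ satisfies

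$$\det T_\Pi=\langle(\wedge^2T)(u\wedge v),u\wedge v\rangle\le1.$$

A real eigenvalue of a compression of $T$ lies in $(-1,1)$. A non-real one has $|\lambda|^2=\det T_\Pi\le1$, where $\Pi$ is its invariant plane. So every compression of $sT$, $0<s<1$, has spectral radius less than 1.

*A cycle.* With indices modulo 5, put $X_k=(\xi^k,\xi^{2k})$. These are the vertices of a simplex with barycentre 0. Let $\beta=1/50$, $\varphi_0=\beta X_0$, and $\varphi_k=\beta X_k-X_{-k}$ for $k\ne0$. Define

$$\nu_k=\frac{\varphi_k+g\bar\varphi_k}{1-g^2},\qquad\text{so that}\qquad\langle\nu_k,z\rangle=\sum_l\operatorname{Re}(z_l\bar\varphi_{k,l}).$$

The number $\operatorname{Re}(\xi^j+\xi^{2j})$ equals 2 for $j=0$ and $-1/2$ otherwise. Hence

$$\langle\nu_k,X_k-X_j\rangle\ge5\beta/2>0\qquad(j\ne k).$$

Also, for $l=1,2$,

$$\sum_{k=0}^4\xi^{-lk}\nu_{k,l}=\frac{5\beta+1-4g}{1-g^2}=:-\mu<0.$$

The sequence $x^k=-\sum_{j\ge0}s^jT^j\nu_{k-j}$ is 5-periodic and satisfies $sTx^{k-1}=x^k+\nu_k$. As $s\uparrow1$, we have $(1-s^5)x^k\to\mu X_k$. For $s$ close to 1, the points $x^k$ therefore span a simplex $K$ with 0 in its interior, and $\langle\nu_k,x^k-x^j\rangle>0$ for $j\ne k$. Thus $P_K(sTx^{k-1})=x^k$.

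*Remark 2* We do not have an exact criterion in $\mathbb R^n$ for a fixed $\alpha$. Nor do we claim necessity when $K$ is restricted to boxes. For boxes, the sufficient conditions can be checked in any diagonally weighted inner product, since such a weight does not change $P_K$.

## 4. Convergence in norm

For ill-posed problems, the projected Landweber method converges weakly [9]. Hundal [16] gave an orthogonal projector $T$ and a cone $K$ for which convergence in norm fails. We show that, under (17), such a cone exists for every $T\ne I$ outside a Fredholm class. The construction uses rotations through small angles on widely separated time scales, an idea found in [2,11,19].

Let $u_1,u_2,\dots$ be orthonormal. Divide the quarter circle from $u_j$ to $u_{j+1}$ into $2^{j+3}$ equal arcs, and list all division points in order as $y_0=u_1,y_1,\dots$. Put

$$\gamma_i=\langle y_i,y_{i+1}\rangle,\qquad v_i=\gamma_iy_i-y_{i+1}.$$

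Then $y_i\to0$ weakly, $\|v_i\|\le1$, and

$$\prod_i\gamma_i\ge\tfrac34,\qquad\langle y_l,v_i\rangle\le0\quad(l\ge i). \tag{22}$$

The first inequality follows from $\cos^m(\pi/2m)\ge1-\pi^2/(8m)$. For the second, write $y_i=\cos t\,u_j+\sin t\,u_{j+1}$ with $0\le t<\pi/2$. Then $v_i$ is a positive multiple of $\sin t\,u_j-\cos t\,u_{j+1}$, which has non-positive inner product with $y_i$ and all later points.

**LEMMA 4.1** *Let $K$ be a closed convex cone in a real Hilbert space, let $\|A\|\le1$, and let $z^{k+1}=P_K(z^k-A^*Az^k)$ with $\|z^0\|=1$. Suppose that $p_i\in K$ tend weakly to zero and that $\langle z^0,p_0\rangle=1$. Suppose also that there are $M_i\ge1$ and $\eta_i\ge0$ with*

$$\langle z,p_{i+1}-\gamma_ip_i\rangle\ge-M_i\|Az\|-\eta_i\qquad(z\in K,\ \|z\|\le1), \tag{23}$$

$$M_i\|Ap_i\|\le4^{-i-6},\qquad\sum_i\eta_i\le\tfrac18. \tag{24}$$

*Then $(z^k)$ does not converge in norm.*

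*Proof* We have $\|z^{k+1}\|^2\le\|z^k\|^2-\|Az^k\|^2$, so $\|z^k\|\le1$ and $\sum_k\|Az^k\|^2\le1$. Since $K$ is a cone,

$$\langle z^{k+1},p\rangle\ge\langle z^k,p\rangle-\langle Az^k,Ap\rangle\qquad(p\in K). \tag{25}$$

Put $N_i=\lceil2^{i+5}M_i\rceil^2$ and $k_0=0$. Choose $k_{i+1}\in(k_i,k_i+N_i]$ with $\|Az^{k_{i+1}}\|\le N_i^{-1/2}$, and let $t_i=\langle z^{k_i},p_i\rangle$. By (23)–(25) and the Cauchy–Schwarz inequality,

$$t_{i+1}\ge\gamma_it_i-N_i^{1/2}\|Ap_i\|-M_iN_i^{-1/2}-\eta_i\ge\gamma_it_i-2^{-i-6}-2^{-i-5}-\eta_i.$$

By (22), $t_i\ge1/2$ for all $i$. Convergence in norm would give $t_i\to0$. ■

**THEOREM 4.2** *Let $H$ be real, let $\alpha=1$, and let $T\ne I$ satisfy (17). Put $S=I-(T+T^*)/2$. The orbits of (5) converge in norm, for all $K$ and $c$ admitting a fixed point, if and only if $S$ has closed range and finite-dimensional kernel. Otherwise convergence in norm fails for $c=0$ and some closed convex cone.*

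*Proof* Suppose that $S$ has the stated properties. Let $z$ be the weak limit of an orbit and $e_k=x^k-z$. Steps 1 and 2 of the proof of Theorem 2.2 give

$$2\langle Se_k,e_k\rangle=d(e_k,e_k)\to0.$$

So the component of $e_k$ orthogonal to $\mathcal N(S)$ tends to zero. The other component tends to zero by weak convergence.

Now suppose that $S$ does not have these properties. Since $S\succeq0$, every closed subspace of finite codimension contains unit vectors with $\langle Su,u\rangle$ arbitrarily small. Also $S\ne0$, since otherwise (17) would give $W(T)=\{1\}$ and $T=I$. We can therefore choose a unit vector $u_0$ with $\varepsilon_0=\langle Su_0,u_0\rangle\in(0,1]$.

Choose $1=a_0>a_1>\dots>0$ so that, with $M_i=2/(a_i\sqrt{\varepsilon_0})$,

$$M_ia_{i+1}\le\tfrac12\,4^{-i-6}.$$

Next choose unit vectors $u_j$, $j\ge1$, orthogonal to $u_l$, $Tu_l$ and $T^*u_l$ for all $l<j$. We require $\varepsilon_j=\langle Su_j,u_j\rangle$ to satisfy

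$$M_i\sqrt{\varepsilon_j}\le\tfrac12\,4^{-i-6}$$

for the finitely many $i$ such that $y_i$ involves $u_j$.

The compression of $T$ to the closed span $H_0$ of $u_0,u_1,\dots$ is $I-A^*A$, where $A=\operatorname{diag}(\sqrt{\varepsilon_j})$. For $K\subset H_0$ and $c=0$, an orbit of (5) starting in $H_0$ is thus an orbit of the iteration in Lemma 4.1. Define

$$K=\{hu_0+y\in H_0:\ y\perp u_0,\ h\ge a_i\langle y,v_i\rangle\text{ for all }i\},\qquad p_i=a_{i+1}u_0+y_i.$$

By (22), $p_i\in K$. For $z=hu_0+y\in K$,

$$\langle z,p_{i+1}-\gamma_ip_i\rangle=h(a_{i+2}-\gamma_ia_{i+1})-\langle y,v_i\rangle\ge-2|h|/a_i\ge-M_i\|Az\|.$$

So (23) holds with $\eta_i=0$, and (24) holds by our choices. Apply Lemma 4.1 with $z^0=u_1$. ■

In particular, convergence in norm fails for some cone whenever $H$ is infinite-dimensional, $I-T\ne0$ is compact and (17) holds. For a suitable operator, non-negativity alone causes the failure.

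*Example 4.3* There is an injective Hilbert–Schmidt operator on $\ell^2$, of norm at most 1, for which the non-negatively constrained Landweber method does not converge in norm. The data are the exact data of a one-pixel image, and $x^0=0$.

To see this, let $u_j$ be the standard basis of $\ell^2$ and write $z=(y,s)\in\ell^2\oplus\ell^2$. For positive numbers $a_i,b_j,L_i$, put

$$Az=\Big(\big(a_i(\langle y,v_i\rangle+L_is_i)\big)_{i\ge0},\ \big(b_j\langle y,u_j\rangle\big)_{j\ge1}\Big).$$

This operator is injective. Let $K$ require all coordinates except $\langle y,u_1\rangle$ to be non-negative. Put $p_i=(y_i,\sigma^i)$, where $\sigma^i_l=-\langle y_i,v_l\rangle/L_l$ for $l\le i$ and $\sigma_l^i=0$ for $l>i$. By (22), $p_i\in K$.

For $z\in K$ we have $\langle y,v_i\rangle\le\|Az\|/a_i$ and $\langle s,\sigma^{i+1}\rangle\ge0$. So (23) holds with $M_i=1/a_i$ and $\eta_i=\|\sigma^i\|$. Each $v_l$ is orthogonal to all but finitely many $y_i$, so we can choose the $L_l$ with $\sum_i\eta_i\le1/8$. Moreover,

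$$\|Ap_i\|^2\le\sum_{l>i}a_l^2+\sum_jb_j^2\langle y_i,u_j\rangle^2.$$

Choosing first the $a_i$ and then the $b_j$ to decrease fast enough gives (24) and makes the Hilbert–Schmidt norm at most 1. Lemma 4.1 applies with $z^0=(u_1,0)$.

Finally put $x^*=(u_1,0)$ and $x=x^*+Dz$, where $D$ changes the sign of the first coordinate. The condition $x\ge0$ means that $z\in K$ and $\langle y,u_1\rangle\le1$. The last bound never alters an iterate, because $\|z^k-A^*Az^k\|\le1$. Hence $x^k=x^*+Dz^k$ is the non-negatively constrained Landweber sequence for the operator $AD$, the data $ADx^*$ and $x^0=0$.

## 5. Application – block Kaczmarz and augmented system iterations

In both examples $\alpha=1$.

*Example 5.1* Split the rows of $A$ into two blocks, and let $P_1,P_2$ be the orthogonal projectors onto their null spaces. The extrapolated block Kaczmarz method has

$$T=I-\omega(I-P_2P_1),\qquad\omega>0.$$

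By [12], the restriction of $P_2P_1$ to $\mathcal R(A^{\mathrm T})$ is an orthogonal sum of zero blocks and blocks

$$B=\begin{pmatrix}\mu^2&0\\ \mu s&0\end{pmatrix},\qquad0<\mu<1,\quad s=\sqrt{1-\mu^2}.$$

We count a zero block as $\mu=0$.

Assumption (3) requires $\omega$ to be less than the smallest eigenvalue of $(I-B)^{-1}+(I-B)^{-\mathrm T}$. This eigenvalue is $(2+\mu)/(1+\mu)$; compare [3]. It tends to $3/2$ as $\mu\to1$, that is, for ill-conditioned problems.

The boundary of $W(B)$ consists of the points $z=\frac\mu2(\mu+\cos t+is\sin t)$. On it, $|1-\omega+\omega z|^2$ is a convex function of $\cos t$. Its maximum is therefore attained at one of the real points $\mu(\mu\pm1)/2$. By Theorem 2.4, $T$ is 1-reliable if

$$\omega<\frac4{2+\mu(1-\mu)}\qquad\text{for every block}. \tag{26}$$

If (26) fails, some real unit vector $u$ has $\langle Tu,u\rangle\le-1$, and the constraint $K=\mathbb Ru$ prevents convergence. So (26) is exact for real images as well. In particular, every $0<\omega<16/9$ works for all two-block systems, and $16/9$ cannot be increased.

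*Example 5.2* Let $A\neq0$ and $\gamma>0$. Richardson's method for the augmented system of (1) is

$$x^{k+1}=x^k+\gamma A^{\mathrm T}r^k,\qquad r^{k+1}=r^k+\gamma(b-Ax^k-r^k).$$

Its iteration matrix satisfies $\|T(x,0)\|^2=\|x\|^2+\gamma^2\|Ax\|^2$. Thus $\|T\|>1$ for every $\gamma$, and (3) never holds.

For a complex unit vector $(x,r)$ with $\|r\|^2=t$, the corresponding point of $W(T)$ is $1-\gamma(t+i\tau)$, where $\tau^2\le4\|A\|^2t(1-t)$. Equality is attained for suitable multiples of the leading singular vectors. So (17) is equivalent to

$$\gamma\big(t+4\|A\|^2(1-t)\big)<2\qquad(0<t\le1),$$

that is, to

$$\gamma<2\qquad\text{and}\qquad\gamma\le\frac1{2\|A\|^2}. \tag{27}$$

Under (27), the method converges for every closed convex constraint on the pair $(x,r)$ that admits a fixed point. For complex images, (27) is also necessary.

For $K=K_0\times\mathbb R^m$, the fixed points are the pairs $(x,b-Ax)$ in which $x$ minimizes $\|Ax-b\|$ over $K_0$. The method finds such a point whenever one exists, even if $K_0\cap\mathrm{LSS}(A;b)$ is empty.
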